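# The Sample Complexity of Riemannian Optimization on Unknown Analytic Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a polynomial, how many feasible samples are needed to optimize over an unknown real-analytic manifold. Guarantees for smooth manifolds require the samples to cover the feasible set, so they are exponential in its dimension $m$. We show that covering is unnecessary when the radius of analyticity and the intrinsic diameter are fixed. For $\log(1/\varepsilon)\le\sqrt m$, finding an $\varepsilon$-feasible, $\varepsilon$-stationary point takes
$$\exp\big(\Theta(\log^2 m\cdot\log(1/\varepsilon))\big)$$
samples, independently of the ambient dimension. The upper bound allows the sampling density to vary by a factor $e^{\mathrm{poly}(m)}$. One sample serves every objective, with the iteration count of Riemannian gradient descent. The lower bound holds for a linear objective, noiseless observations, and a density within 1% of uniform. Both follow from one formula that covers all dimensions, all small accuracies, and all degrees of uneven coverage. Exponential dependence on $m$ returns if analyticity is weakened to $C^\infty$ smoothness, or if the diameter reaches a large multiple of $\log m$.

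## 1 Introduction

Consider the problem
$$\min_{x\in\mathcal M}f(x),\qquad \mathcal M\subset\mathbb R^D,\tag{1}$$
where $f$ is known and the $m$-dimensional manifold $\mathcal M$ is seen only through independent feasible samples.

Wu et al. [1] recently introduced $\mathsf{PRISM}$, a stochastic proximal method for (1). Given an accurate conditional sampler, it reproduces the drift, descent and stationarity properties of Riemannian gradient descent (RGD). Their motivation is that good solutions may be poorly represented in the data. However, the sample size they certify for building the sampler is exponential in $D$. Manifold estimation [2] replaces $D$ by $m$, but it needs observations near every point at which it is used.

In high dimension, such observations are not available. On the uniformly sampled unit sphere with $f(x)=x_1$, it takes $e^{\Omega(m)}$ draws to see one point with $f\le-1/2$. A method that uses fewer samples must infer the feasible set far from all of them. The Grassmann experiment of [1] does this by fitting quadratic equations, which describe that particular manifold. This raises the following question.

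> *Without a parametric model, how many feasible samples does it take to follow Riemannian gradient descent into regions that the data never visit?*

**Contributions.** We answer this question for real-analytic manifolds. Let $\Lambda\ge1$ bound the Lipschitz constant of the log-density, and put
$$\kappa=\log\frac1\varepsilon,\qquad S=\frac{m+\Lambda}{\min\{m,\kappa\}},\qquad K=\lceil\kappa\log(eS)\rceil,\qquad \mathcal N(d)=\binom{m+d}{m}.\tag{2}$$
For a fixed radius of analyticity and a fixed diameter, we prove that the minimax sample size is
$$n^*=\mathcal N(K)^{\Theta(1)}.\tag{3}$$
Table 1 evaluates this formula.

*Table 1. Informal sample complexity. Every row has matching upper and lower bounds.*

| Regime | Order of $\log n^*$ |
|---|---|
| High dimension: $\kappa\le\sqrt m$, $\Lambda\le m^{O(1)}$ | $\kappa\log^2m$ |
| Uneven coverage: $K\le\sqrt m$ | $\kappa\log m\,\log(m+\Lambda)$ |
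| Intermediate accuracy: $\kappa\le m$, $\Lambda\le m$ | $\kappa\log^2(em/\kappa)$ |
| High accuracy: $\kappa\ge m$, $\Lambda\le m$ | $m\log(e\kappa/m)$ |

The first contribution is the upper bound. Every manifold of the class that fits the observations is close to $\mathcal M$ everywhere, together with its tangent spaces (Theorem 4.1). RGD on the fitted manifold therefore solves (1) (Theorem 4.2).

The second contribution is the matching lower bound (Theorem 4.3). Only $m^{O(\kappa)}$ Taylor coefficients are needed to describe $\mathcal M$ to accuracy $\varepsilon$. One might therefore expect polynomially many samples to suffice at fixed accuracy. They do not: a random polynomial of high degree, combined with a very small change of the sampling density, hides the coefficients that matter.

Finally, we show that analyticity and a diameter bound are both needed (Theorem 4.4). The general upper bound is statistical, and we do not know how to compute the fit efficiently. For constraints of bounded Gaussian-kernel norm, we give an explicit algorithm with quasi-polynomial running time (Theorem 4.5).

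**Related work.** The results connect optimization from samples with quantitative analytic continuation.

*Optimization on learned manifolds.* Shustin, Avron and Sober [3] build Riemannian operations from samples with small fill distance. Kharitenko et al. [4] obtain them from a score that is assumed accurate throughout a tube around $\mathcal M$. Wu et al. [1] assume a uniformly accurate sampler. We study how much data uniform accuracy requires.

*Manifold estimation.* For $C^k$ manifolds, Aamari and Levrard [2] obtain the rates $n^{-k/m}$ for the manifold and $n^{-(k-1)/m}$ for its tangent spaces, up to logarithms. The covering bounds of Fefferman, Mitter and Narayanan [5] are independent of $D$ and exponential in $m$. Algebraic supports of known degree can be identified from moments [6].

*Analytic extrapolation.* Stable continuation in one variable is studied in [7, 8]. Dimension-free Remez inequalities for analytic functions are due to Nazarov, Sodin and Volberg [9]. Polynomial extrapolation has been applied to truncated densities [10], to covariate shift [11], and to anisotropic holomorphic functions under a known training law [12]. Vybíral [13] obtains quasi-polynomial approximation from Taylor coefficients. Our upper bound uses three classical tools: the Remez inequality, chains of balls, and entropy estimates by Taylor truncation. Here they are applied to an unknown domain, with an unknown density and no preferred coordinates.

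*Lower bounds and kernels.* Perturbing a design density together with a regression function is an idea from semiparametric lower bounds [14]. We use a Gaussian change of measure to carry it out for noiseless analytic data. The penalty in Section 3.2 is a known support estimator [15].

## 2 Problem Formulation and Motivating Examples

### 2.1 Problem Formulation

*Notation conventions.* Norms are Euclidean, Hermitian on complex vectors, and operator norms on linear maps. We write $B(p,s)$ for an open real ball, $B_s$ for the open ball of radius $s$ about $0\in\mathbb R^m$, and $d_H$ for Hausdorff distance. The map $P$ selects a nearest point of $\mathcal M$, $\Pi_p$ is the tangent projector, and $g(p)=\Pi_p\nabla f(p)$ is the Riemannian gradient. All holomorphic maps below are real at real points.

Let $Z\subset\mathbb R^D$ be a closed embedded submanifold without boundary. For $p\in Z$, let $E_p$ be a linear isometry from $\mathbb R^{\dim Z}$ onto $T_pZ$. We call $Z$ **$r$-analytic** if every $p\in Z$ has a chart
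$$\psi_p(v)=p+E_pv+N_p(v)$$
with the following properties.

- The map $N_p$ is holomorphic on the complex ball $\|v\|<r$, with $\|N_p\|\le r$, $N_p(0)=0$ and $DN_p(0)=0$.
- For real $v$, the vector $N_p(v)$ is normal to $T_pZ$.
- The image of the real ball lies in $Z$ and contains $Z\cap B(p,r)$.

Every compact real-analytic submanifold is $r$-analytic for all sufficiently small $r$. We fix $0<r\le10^{-4}$, $R\ge4$ and $m\ge2$.

**Assumption 2.1.** $\mathcal M$ belongs to the class $\mathcal A$ of compact, connected, $r$-analytic $m$-dimensional submanifolds of $\mathbb R^D$ with intrinsic diameter at most $R$.

**Assumption 2.2.** The observations $Y^{(1)},\dots,Y^{(n)}$ are independent with law $\mu=\rho\operatorname{Vol}_{\mathcal M}$. The function $\log\rho$ is $\Lambda$-Lipschitz in intrinsic distance.

This quantifies the positive $C^1$ density assumed in [1]. It allows the region around a minimizer to have exponentially small mass.

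**Assumption 2.3.** Both $f$ and $\nabla f$ are $1$-Lipschitz on $\mathbb R^D$.

Constants $c,C>0$ depend only on $r$. The symbol $C_R$ denotes a constant in $[1,e^{CR}]$ that depends only on $r$ and $R$. Their values may change between occurrences. Throughout, $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ depends only on $r$.

### 2.2 Motivating Examples

**Matrix manifolds.** Unit spheres, connected Stiefel manifolds of $q$-frames, and Grassmannians of rank-$q$ projectors are $r$-analytic in every dimension. This follows from Lemma A.2, applied to their quadratic equations. Their diameters are bounded in terms of $q$ alone, because two frames or subspaces span at most $2q$ dimensions.

**Unknown response maps.** Let $G$ be holomorphic on the complex ball of radius $2$ in $\mathbb C^{m+1}$, with $\|G\|\le1/2$ and any number of outputs. The set of design–response pairs
$$\mathcal M_G=\{(\theta,G(\theta)):\theta\in\mathbb S^m\}\tag{4}$$
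belongs to $\mathcal A$. Indeed, Cauchy's estimate gives $\|DG\|\le1/2$ on the sphere. So the diameter is below $4$, and Lemma A.2 applies to $(\sum_i\theta_i^2-1,\ y-G(\theta))$.

### 2.3 The Optimization Benchmark

On a known manifold of this class, RGD reaches $\|g\|\le\varepsilon$ in $O(\varepsilon^{-2})$ steps. Accordingly, we call $x\in\mathbb R^D$ an **$\varepsilon$-solution** if
$$\operatorname{dist}(x,\mathcal M)\le\varepsilon,\qquad \|g(P(x))\|\le\varepsilon.$$
Let $n^*$ be the least $n$ for which some procedure returns an $\varepsilon$-solution with probability at least $2/3$ on every instance satisfying Assumptions 2.1–2.3. The procedure may be randomized. It knows $f$ and the parameters of the class.

## 3 Refinement on Fitted Analytic Manifolds

### 3.1 Fitting and Descent

The method fits one manifold to all observations and then uses its charts as retractions. Hats denote objects of the fitted manifold.

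> **Algorithm 1.** *Input:* observations, tolerance $\delta$, stepsize $0<\lambda\le r/8$.
>
> 1. Choose $\widehat{\mathcal M}\in\mathcal A$ with $\max_i\operatorname{dist}(Y^{(i)},\widehat{\mathcal M})\le\delta$, and any $x_0\in\widehat{\mathcal M}$.
> 2. While $\|\widehat\Pi_{x_k}\nabla f(x_k)\|>\varepsilon/2$, set $x_{k+1}=\widehat\psi_{x_k}\big(-\lambda\widehat E_{x_k}^\top\nabla f(x_k)\big)$.
> 3. Return the last iterate.

A fit exists because $\mathcal M$ itself fits exactly. For a measurable choice, take the first admissible member of a fixed countable $d_H$-dense subfamily of $\mathcal A$.

### 3.2 An Explicit Kernel Penalty

Let $\mathsf k(x,y)=e^{-\|x-y\|^2/2}$, and let $\mathcal H$ be its reproducing kernel Hilbert space. Let $\Gamma$ be the Gram matrix of the observations, and put $\mathsf k_x=(\mathsf k(x,Y^{(i)}))_{i\le n}$. Define
$$\Phi(x)=f(x)+\frac{1-\mathsf k_x^\top\Gamma^{-1}\mathsf k_x}{2\tau}.$$

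> **Algorithm 2.** Start at $x_0=Y^{(1)}$. Iterate $x_{k+1}=x_k-\frac\tau4\nabla\Phi(x_k)$ until $\|\nabla\Phi(x_k)\|\le\varepsilon/2$.

After $\Gamma$ is inverted, each step costs one gradient of $f$ and $O(n^2+nD)$ operations in exact arithmetic.

## 4 Optimization Guarantees

### 4.1 Global Recovery from Feasible Samples

The first result controls every admissible fit, including its parts that are far from the observations.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, there is a tolerance $\delta=e^{-C_RK}$ with the following property. Let $0<\beta<1$ and*
$$n\ge\mathcal N(K)^{C_R}\log(e/\beta).$$
*With probability at least $1-\beta$, every $\widehat{\mathcal M}\in\mathcal A$ that passes within $\delta$ of all observations satisfies*
$$d_H(\widehat{\mathcal M},\mathcal M)\le\varepsilon^2,\qquad \sup_{x\in\widehat{\mathcal M}}\|\widehat\Pi_x-\Pi_{P(x)}\|\le\varepsilon/4.$$

The sample size does not involve $D$. The proof first shows that a fit is accurate on most of the mass of $\mu$. Analytic continuation then extends this accuracy to all of $\mathcal M$.

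### 4.2 Descent and Stationarity

The event in Theorem 4.1 does not involve $f$, so the objective may be chosen after the data are seen.

**Theorem 4.2.** *On that event, for every $f$ satisfying Assumption 2.3, the iterates of Algorithm 1 and their projections $p_k=P(x_k)$ satisfy $\|x_k-p_k\|\le\varepsilon^2$ and*
$$\|x_{k+1}-x_k+\lambda g(p_k)\|\le\frac{\lambda^2}r+\frac{\lambda\varepsilon}2,\qquad f(x_{k+1})\le f(x_k)-\frac\lambda4\|g(p_k)\|^2+\frac{\lambda\varepsilon^2}8.$$
*The algorithm returns an $\varepsilon$-solution within $8R/(\lambda\varepsilon^2)$ steps. Moreover, $|\min_{\widehat{\mathcal M}}f-\min_{\mathcal M}f|\le\varepsilon^2$.*

These are the displacement, descent and stationarity properties studied in [1]. Here they follow from the samples alone, with dimension-free constants.

### 4.3 Optimality of the Sample Size

**Theorem 4.3.** *For all $m\ge2$, $D\ge m+2$, $\Lambda\ge1$ and $\varepsilon\le\varepsilon_0$,*
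$$\mathcal N(K)^{c}\le n^*\le\mathcal N(K)^{C_R}.$$
*The lower bound holds for scalar response manifolds (4) with $f=\theta_1$. For $\Lambda=1$, it holds with $\max\rho/\min\rho\le1.01$. It also holds if the stationarity requirement is replaced by $f(x)\le\min_{\mathcal M}f+\varepsilon$.*

The two factors of $\log m$ in Table 1 have different sources. The perturbation $\varepsilon\theta_1^j$, with $j\approx\kappa$, moves the stationary points by $\varepsilon$, but its size on the data is only $m^{-\Omega(\kappa)}$. A signal this small can be masked by an admissible random polynomial of degree about $\kappa\log m$. That polynomial in turn looks like independent noise until $m^{\Omega(\kappa\log m)}$ points have been observed. Averaging would remove such noise, but a slight tilt of the unknown density cancels the signal in its mean.

The next result shows that both parts of Assumption 2.1 matter.

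**Theorem 4.4.** *Fix $\varepsilon\le\varepsilon_0$, let $\Lambda=m$ and $D\ge m+3$, and let $m$ be sufficiently large.*

1. *If $R\le c\log m$, then $n^*\le e^{\sqrt m}$. If $R\ge C\log m$, then $n^*\ge e^{cm}$.*
2. *There is a pair of $C^\infty$ graphs over $\mathbb S^m$, with derivatives of each order bounded independently of $m$, on which finding an $\varepsilon$-solution requires $e^{cm}$ samples.*

### 4.4 Computation under a Kernel Constraint Qualification

**Theorem 4.5.** *Let Assumptions 2.1–2.3 hold, and let $B\ge1$. Suppose that for every $p\in\mathcal M$ and every unit normal $\xi$ at $p$, some $h\in\mathcal H$ satisfies*
$$\|h\|_{\mathcal H}\le B,\qquad h|_{\mathcal M}=0,\qquad\langle\nabla h(p),\xi\rangle\ge1.$$
*Take $\tau=c\varepsilon/(RB^4)$ and $n\ge(B/\varepsilon)^{C_R\log(m+\Lambda)}$. With probability at least $0.99$, Algorithm 2 returns an $\varepsilon$-solution within $C_RB^4\varepsilon^{-3}$ steps.*

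When $B$ and $\Lambda$ are polynomial in $m$, the total cost is $D\exp(O(\log m\cdot\log(m/\varepsilon)))$ operations. The constraints need not be algebraic. The matrix manifolds above satisfy the hypothesis with $B=\mathrm{poly}(m)$. To see this, multiply their equations by $\mathsf k(\cdot,p)$ and use
$$\Big\|\sum_\alpha c_\alpha(\cdot-p)^\alpha\,\mathsf k(\cdot,p)\Big\|_{\mathcal H}^2=\sum_\alpha\alpha!\,c_\alpha^2.$$

## 5 Concluding Remarks

On an analytic manifold of bounded diameter, quasi-polynomially many feasible samples support Riemannian optimization, even when none lies near a solution. Formula (3) gives the cost up to a polynomial. In particular, exponentially uneven coverage affects the exponent only through $\log\Lambda$.

Two questions remain open. We do not know whether the rate (3) can be attained in time polynomial in $n$ and $D$ over the whole class $\mathcal A$. Our results also do not cover manifolds with boundary, since analytic continuation of the interior does not locate a boundary.

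## Appendix A. Geometric Estimates and Propagation of Smallness

Since $\mathcal N(d)=\prod_{i=1}^d(1+m/i)$, positive integers $a,d$ satisfy
$$\mathcal N(ad)\le\mathcal N(d)^a,\qquad \mathcal N(d)\ge\max\{d+2,\ 2^{\min\{m,d\}}\}.\tag{5}$$

### A.1 Uniform Charts

**Lemma A.1.** *Let $Z$ be $r$-analytic and let $q\in Z$.*

1. *$\|N_q(v)\|\le\|v\|^2/r$ for $\|v\|<r$, and $\|DN_q(v)\|\le4\|v\|/r$ for $\|v\|<r/2$.*
2. *$\|(I-\Pi_q)(y-q)\|\le\|y-q\|^2/r$ for all $y\in Z$.*
3. *The map $h_q(x)=x-\psi_q(E_q^\top(x-q))$ is holomorphic and bounded by $2r$ on the complex ball $\|x-q\|<r$. On $B(q,r/4)$,*
$$\operatorname{dist}(\cdot,Z)\le\|h_q\|\le3\operatorname{dist}(\cdot,Z).$$

*Proof.* Part 1 is the Schwarz lemma on complex lines, followed by Cauchy's estimate on a disc of radius $\|v\|$. Part 2 follows from part 1 when $\|y-q\|<r$, and is trivial otherwise.

For part 3, write $h_q(x)=(I-\Pi_q)(x-q)-N_q(E_q^\top(x-q))$. This map is bounded by $2r$, is $3$-Lipschitz on $B(q,r/2)$, and vanishes on $Z\cap B(q,r)$. A point of $Z$ nearest to $x\in B(q,r/4)$ lies in $B(q,r/2)$, which gives the upper bound. The lower bound holds because $x-h_q(x)\in Z$. ∎

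**Lemma A.2.** *Let $Z$ be a closed embedded submanifold without boundary. Suppose that each $p\in Z$ has a holomorphic vector-valued map $h$ on the complex ball $\|x-p\|<1/2$ such that $\|h\|\le10$, $h$ vanishes on $Z$, and $\|Dh(p)\xi\|\ge\|\xi\|/2$ for all normal $\xi$. Then $Z$ is $r$-analytic.*

*Proof.* The kernel of $Dh(p)$ is $T_pZ$. Applying the pseudoinverse gives
$$Dh(p)^+h(p+x)=(I-\Pi_p)x+e(x),$$
where $e$ takes normal values, is bounded by $21$, and vanishes to second order at $0$. As in Lemma A.1, $\|e(x)\|\le84\|x\|^2$ and $\|De(x)\|\le336\|x\|$ for $\|x\|<1/4$.

For complex $\|v\|<r$, the map $\xi\mapsto-e(E_pv+\xi)$ therefore contracts the complex normal ball $\|\xi\|\le r$ into the ball of radius $r/2$. Its fixed point $N_p(v)$ is holomorphic, as a uniform limit of iterates. The fixed-point equation gives $N_p(0)=0$ and $DN_p(0)=0$.

Every point of $Z$ in the cylinder $\|v\|,\|\xi\|<r$ lies on this graph. The set of real $v$ with $\psi_p(v)\in Z$ is nonempty and relatively closed. It is open by invariance of domain, so it is the whole ball. ∎

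**Lemma A.3.** *Let $\mathcal M,\mathcal M'\in\mathcal A$ satisfy $\max_{\mathcal M}\operatorname{dist}(\cdot,\mathcal M')\le\eta$, where $0<\eta\le c$. Then $d_H(\mathcal M,\mathcal M')\le2\eta$. Moreover, $\|\Pi_p-\Pi'_q\|\le C\sqrt\eta$ whenever $p\in\mathcal M$, $q\in\mathcal M'$ and $\|p-q\|\le2\eta$.*

*Proof.* For a unit vector $v$, choose $y\in\mathcal M'$ within $\eta$ of $\psi_p(\sqrt\eta\,v)$. Then $\|y-q-\sqrt\eta E_pv\|\le C\eta$. Lemma A.1(2) gives $\|(I-\Pi'_q)E_pv\|\le C\sqrt\eta$. Orthogonal projectors of equal rank satisfy $\|\Pi_p-\Pi'_q\|=\|(I-\Pi'_q)\Pi_p\|$, which proves the tangent bound.

Suppose that some $y\in\mathcal M'$ has distance exactly $2\eta$ from $\mathcal M$. Put $p=P(y)$, and choose $q\in\mathcal M'$ within $\eta$ of $p$. Since $y-p$ is normal at $p$,
$$2\eta\le\eta+\|(I-\Pi_p)(y-q)\|\le\eta+9\eta^2/r+3C\eta^{3/2}.$$
This is false for small $\eta$. On the connected set $\mathcal M'$, the function $\operatorname{dist}(\cdot,\mathcal M)$ thus takes a value at most $\eta$ and omits $2\eta$. It therefore stays below $2\eta$. ∎

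### A.2 Propagation of Smallness

We use the Remez inequality in the form given in [9, (2.5)]. If $T$ is a real polynomial of degree at most $d$ and $E\subset[0,1]$ has positive measure, then
$$\max_{[0,1]}|T|\le(4/|E|)^d\sup_E|T|.$$

**Lemma A.4.** *Let $F$ be vector-valued and holomorphic on $|z|<16$, with $\|F\|\le1$. Let $0<b,\delta\le1$. If $\|F\|\le\delta$ on a subset of $[0,b]$ of measure at least $b/2$, then*
$$\|F(1)\|\le6\,\delta^{\log2/\log(16/b)}.$$

*Proof.* Pairing with a real unit vector reduces to scalar $F$. Put $d=\lfloor\log(1/\delta)/\log(16/b)\rfloor$, so that $\delta\le(b/16)^d$. The Taylor polynomial $T$ of degree $d$ satisfies $|F(z)-T(z)|\le(z/16)^d$ on $[0,1]$. By the Remez inequality,
$$|F(1)|\le(8/b)^d\cdot2(b/16)^d+16^{-d}\le3\cdot2^{-d}.$$
The choice of $d$ gives the claim. ∎

Call a $1$-Lipschitz function $u:\mathcal M\to[0,\infty)$ a **gauge** if it has the following property. Whenever $u(p)\le r/8$, there is a holomorphic $F_p$ on the complex ball $\|v\|<r/16$ with $\|F_p\|\le1$ and
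$$u(\psi_p(v))\le\|F_p(v)\|\le3u(\psi_p(v))\qquad\text{for real }v.$$
For any $r$-analytic $Z$, including a linear subspace, $\operatorname{dist}(\cdot,Z)$ is a gauge. Indeed, take $q\in Z$ nearest to $p$. Then $\|\psi_p(v)-q\|<r/4$, and Lemma A.1(3) applies to $F_p=h_q\circ\psi_p$.

Put $\ell=r/2000$.

**Proposition A.5.** *Let $u$ be a gauge on $\mathcal M\in\mathcal A$.*

1. *If $0<\delta\le6$ and $u\le\delta$ on $\mathcal M\cap B(p,\ell)$ for some $p\in\mathcal M$, then $\max u\le C_R\delta^{1/C_R}$.*
2. *Let Assumption 2.2 hold, and let $0<s\le\ell$ and $0<\delta\le r/16$. For a sufficiently large $C$,*
$$\mu(u>\delta)\le\tfrac12e^{-C(m+\Lambda)s}\quad\Longrightarrow\quad\max u\le C_R\,\delta^{1/(C_R\log(1/s))}.$$

*Proof of part 1.* Suppose that $u\le\eta\le r/8$ on $\mathcal M\cap B(q,\ell)$, where $q\in\mathcal M$. Every point of $\mathcal M\cap B(q,2\ell)$ is $\psi_q(v)$ for some $\|v\|<2\ell$. For $z\in[0,1/4]$, the point $\psi_q(zv)$ lies in $B(q,\ell)$. Applying Lemma A.4 to $z\mapsto F_q(zv)$ with $b=1/4$ gives
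$$u\le6(3\eta)^{1/6}\le8\eta^{1/6}\quad\text{on }\mathcal M\cap B(q,2\ell).\tag{6}$$

Let $\alpha=6^{-\lceil R/\ell\rceil}$. If $13\delta^\alpha>r/8$, the claim follows from $u\le6+R$. Otherwise, join $p$ to any point of $\mathcal M$ by $\lceil R/\ell\rceil$ steps of length at most $\ell$. By (6) and induction, $u\le13\delta^{6^{-i}}\le r/8$ on the ball of radius $\ell$ about the $i$th point. Hence $\max u\le13\delta^\alpha$.

*Proof of part 2.* We first find a small ball on which $u$ is mostly small. Put
$$\zeta=(m+\Lambda)s,\qquad U_p=\mathcal M\cap B(p,s),\qquad s'=s(1-s/r).$$
Lemma A.1 gives $\psi_p(B_{s'})\subset U_p\subset\psi_p(B_s)$. On $B_s$, the Jacobian of $\psi_p$ lies in $[1,(1+4s/r)^m]$, and $\psi_p(v)$ is within intrinsic distance $2s$ of $p$. The coordinate density of $\mu$ is therefore within a factor $e^{C\zeta}$ of $\rho(p)$. It follows that $\mu(U_p)$ is within a factor $e^{C\zeta}$ of $\rho(p)|B_s|$. In particular, $\mu(U_y)\le e^{C\zeta}\mu(U_p)$ whenever $y\in U_p$.

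Let $\mathcal B=\{u>\delta\}$. Fubini's theorem gives
$$\int\frac{\mu(\mathcal B\cap U_p)}{\mu(U_p)}\,\mu(dp)=\int_{\mathcal B}\int_{U_y}\frac{\mu(dp)}{\mu(U_p)}\,\mu(dy)\le e^{C\zeta}\mu(\mathcal B).$$
Thus, for some $p$, the set $W=\{v\in B_{s'}:\psi_p(v)\in\mathcal B\}$ has volume at most $e^{C\zeta}\mu(\mathcal B)|B_s|$.

We next pass from this ball to a ball of fixed radius in a single step. Fix $v\in B_\ell$, and let $x$ be uniform on $B_{s'-s^2}$. For each $z\in[0,s^2]$, the point $x+z(v-x)$ is uniform on a ball contained in $B_{s'}$, of radius at least $s(1-3s/r)$. It therefore lies in $W$ with probability at most $e^{C\zeta}\mu(\mathcal B)$. This is at most $1/2$ if the constant in the hypothesis is large enough.

By Fubini again, there is an $x$ for which $x+z(v-x)\notin W$ on at least half of $[0,s^2]$. In particular, $u(p)\le\delta+s\le r/8$, so $F_p$ exists. The map $z\mapsto F_p(x+z(v-x))$ is holomorphic on $|z|<16$, because $33\ell<r/16$. Lemma A.4 with $b=s^2$ gives
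$$u(\psi_p(v))\le6(3\delta)^{\log2/\log(16/s^2)}.$$
This holds for all $v\in B_\ell$, so part 1 completes the proof. ∎

## Appendix B. Proofs of Recovery and Stationarity

### B.1 An Entropy Bound Independent of the Ambient Dimension

Fix $\mathcal M\in\mathcal A$. Let $\mathcal F$ consist of the functions $\operatorname{dist}(\cdot,\mathcal M')$ restricted to $\mathcal M$, where $\mathcal M'\in\mathcal A$ passes within distance $1$ of some point of $\mathcal M$.

**Lemma B.1.** *For every integer $d\ge1$, the family $\mathcal F$ can be partitioned into at most $\exp(\mathcal N(d)^{C_R})$ cells of uniform diameter at most $\delta=e^{-d}$.*

*Proof.* Choose an integer $d'\le C_Rd$, and put $\eta=2^{-d'}$, such that Proposition A.5(1) turns the local bound $3\eta$ into the global bound $\delta/8$. Let $L=\mathcal N(d')$. By Cauchy's estimates on complex lines, each chart is within $\eta$ of its degree-$d'$ Taylor polynomial on $B_\ell$. That polynomial has $L$ vector coefficients.

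Place the origin at a point of $\mathcal M$, and let $V$ be the span of the Taylor coefficients of its chart. Proposition A.5(1), applied to the gauge $\operatorname{dist}(\cdot,V)$, shows that $\mathcal M$ lies within $\delta/8$ of $V$. Fix a subspace $V_1\supset V$ of dimension $\min\{D,2L\}$.

For each $\mathcal M'$ in the definition of $\mathcal F$, choose $q\in\mathcal M'$ with $\|q\|\le R+1$. Let $T$ be the Taylor polynomial of the chart at $q$. There is an orthogonal map $O$ that fixes $V$ pointwise and sends all coefficients of $T$ into $V_1$. For $y\in\mathcal M$,
$$|\operatorname{dist}(y,\mathcal M')-\operatorname{dist}(y,O\mathcal M')|\le\|y-O^{-1}y\|\le\delta/4.\tag{7}$$

The $V_1$-valued polynomials of degree at most $d'$ form a space of dimension at most $2L^2$. Give it the supremum norm on $B_\ell$. Each $OT$ lies in its ball of radius $R+3$. The standard volume bound partitions this ball into at most $(CR/\eta)^{2L^2}$ sets of diameter at most $\eta$.

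If two rotated polynomials lie in the same set, the corresponding rotated charts differ by at most $3\eta$ on $B_\ell$. Apply Proposition A.5(1) on each rotated manifold to the distance from the other. Their Hausdorff distance is then at most $\delta/8$. By (7), the two original distance functions differ by at most $\delta$ on $\mathcal M$.

Finally, (5) bounds the logarithm of the number of cells by $C_RL^3\le\mathcal N(d)^{C_R}$. ∎

### B.2 Proof of Theorem 4.1

Take $s=\ell/S$. Then $\log(1/s)\le C\log(eS)$ and $(m+\Lambda)s=\ell\min\{m,\kappa\}$. By (5), the mass threshold $\gamma$ in Proposition A.5(2) satisfies $\gamma\ge\mathcal N(K)^{-C}$.

Let $d$ be a sufficiently large integer multiple of $K$, with $d\le C_RK$, and put $\delta=e^{-d}$. Proposition A.5(2) shows that every gauge satisfies
$$\mu(u>3\delta)\le\gamma\quad\Longrightarrow\quad\max u\le\varepsilon^3.\tag{8}$$

Choose one representative from each cell in Lemma B.1. Call a representative $u$ bad if $\mu(u>2\delta)>\gamma$. A fixed bad representative is at most $2\delta$ at all observations with probability at most $e^{-\gamma n}$. By a union bound, with probability at least $1-\beta$ this happens for no bad representative, provided
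$$n\ge\gamma^{-1}\big(\mathcal N(d)^{C_R}+\log(1/\beta)\big).$$
By (5), the stated sample size is sufficient.

On this event, let $\widehat{\mathcal M}$ be any admissible fit. The representative of its cell is at most $2\delta$ at all observations, so it is not bad. Hence $\mu(\operatorname{dist}(\cdot,\widehat{\mathcal M})>3\delta)\le\gamma$. Now (8) and Lemma A.3 give Hausdorff error at most $2\varepsilon^3$ and tangent error at most $C\varepsilon^{3/2}$. For small $\varepsilon_0$, these imply the stated bounds. ∎

### B.3 Proof of Theorem 4.2

Put $\widehat g_k=\widehat\Pi_{x_k}\nabla f(x_k)$. Theorem 4.1 gives $\|x_k-p_k\|\le\varepsilon^2$ and
$$\|\widehat g_k-g(p_k)\|\le\varepsilon/4+\varepsilon^2\le\varepsilon/2.\tag{9}$$
By Lemma A.1, $x_{k+1}-x_k=-\lambda\widehat g_k+\xi_k$, where $\|\xi_k\|\le\lambda^2\|\widehat g_k\|^2/r$. Since $\|\widehat g_k\|\le1$, this proves the displacement bound. Assumption 2.3 then gives
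$$f(x_{k+1})\le f(x_k)-\lambda\big(1-\tfrac18-\lambda\big)\|\widehat g_k\|^2\le f(x_k)-\tfrac\lambda2\|\widehat g_k\|^2.$$
The descent bound follows from $\|\widehat g_k\|^2\ge\frac12\|g(p_k)\|^2-\varepsilon^2/4$.

Each executed step lowers $f$ by at least $\lambda\varepsilon^2/8$, and $f$ varies by at most $R$ on $\widehat{\mathcal M}$. This bounds the number of steps. By (9), the last iterate is an $\varepsilon$-solution. The comparison of minima follows from the Hausdorff bound. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Masking a Signal by a Random Polynomial

For an integer $d\ge1$, consider the polynomial in at most $m+1$ variables
$$H(z)=\sum_{i_1,\dots,i_{2d}}\xi_{i_1\dots i_{2d}}\,z_{i_1}\cdots z_{i_{2d}},$$
with independent standard Gaussian coefficients. At real points, $\mathbb E\,H(\omega)H(\omega')=\langle\omega,\omega'\rangle^{2d}$.

**Lemma C.1.** *There is an absolute constant $C_1\ge1$ such that the event*
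$$\Omega=\{|H|\le A\text{ on the complex ball of radius }2\},\qquad A=C_1^d\sqrt m,$$
*has probability at least $0.99$.*

*Proof.* Take a $1/2$-net of the real unit sphere with at most $5^{m+1}$ points. The multilinear form with coefficients $\xi$ is standard Gaussian at each $2d$-tuple of net points. With probability at least $0.99$, all these values are $O(\sqrt{dm})$. Passing from the net to the sphere costs a factor $2$ in each argument. Splitting a complex vector of norm at most $2$ into real and imaginary parts costs a further factor $4$ in each argument. ∎

Let $(\Theta,\nu)$ be a probability space, and let $\omega$ map $\Theta$ measurably to the real unit sphere. Write $H_\theta=H(\omega(\theta))$. Let $s:\Theta\to\mathbb R$ and $t:\Theta\to[0,1/(10A)]$ be measurable.

We define two experiments. Each first draws $H$, and then reveals $n$ conditionally independent pairs $(\theta,z)$:
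$$\begin{aligned}\mathbb P_0:&\quad\theta\sim\nu,&&z=H_\theta;\\ \mathbb P_1:&\quad\theta\sim Z^{-1}e^{-t(\theta)H_\theta-t(\theta)^2/2}\,\nu,&&z=H_\theta+s(\theta).\end{aligned}\tag{10}$$
Here $Z=Z(H)$ is the normalizing constant. Put
$$q=\iint\langle\omega(\theta),\omega(\theta')\rangle^{2d}\,\nu(d\theta)\,\nu(d\theta').$$

**Lemma C.2.** *If $n\,\nu(s\ne t)\le10^{-2}$ and $n^2q\le10^{-7}$, then the laws of the revealed data in (10) have total variation distance at most $0.1$.*

*Proof.* Let $G_{ij}=\langle\omega(\theta_i),\omega(\theta_j)\rangle^{2d}$, so that $G_{ij}\ge0$ and $G_{ii}=1$. Call the design $(\theta_i)_{i\le n}$ good if $s(\theta_i)=t(\theta_i)$ for all $i$ and $\sum_{i\ne j}G_{ij}\le0.01$.

We discard three events under $\mathbb P_1$.

- The event $\Omega^c$ has probability at most $0.01$.
- On $\Omega$, the tilted law is at most $2\nu$. By Markov's inequality, $\Omega$ occurs together with a bad design with probability at most $2n\nu(s\ne t)+400n^2q$.
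- We have $\mathbb EZ=1$ and
$$\operatorname{Var}Z=\iint\Big(e^{t(\theta)t(\theta')\langle\omega(\theta),\omega(\theta')\rangle^{2d}}-1\Big)\,d\nu\,d\nu\le2q.$$
By Chebyshev's inequality, $Z<1-1/(200n)$ has probability at most $8\cdot10^4n^2q$.

These probabilities sum to less than $0.04$. Outside the third event, $Z^{-n}\le1/0.995$.

Fix a good design, and write $\mathbf t=(t(\theta_i))_i$. Before tilting, $\mathbf h=(H_{\theta_i})_i$ has the Gaussian law $\mathsf N(0,G)$. Completing the square gives
$$e^{-\langle\mathbf t,\mathbf h\rangle-\|\mathbf t\|^2/2}\,\mathsf N(0,G)(d\mathbf h)=e^{\mathbf t^\top(G-I)\mathbf t/2}\,\mathsf N(-G\mathbf t,G)(d\mathbf h).$$
The scalar factor is at most $e^{0.005}$. Under the shifted Gaussian law, the response vector $\mathbf h+\mathbf t$ has law $\mathsf N((I-G)\mathbf t,G)$.

Since the design is good, $\|(I-G)\mathbf t\|\le0.01$ and $G\succeq0.99I$. The response law is therefore within $0.01$ in total variation of $\mathsf N(0,G)$, which is its conditional law under $\mathbb P_0$. Integrating over good designs shows that every event $\mathcal E$ of the data satisfies
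$$\mathbb P_1(\mathcal E)\le0.04+\frac{e^{0.005}}{0.995}\big(\mathbb P_0(\mathcal E)+0.01\big)\le\mathbb P_0(\mathcal E)+0.1.\qquad∎$$

### C.2 Proof of Theorem 4.3

The upper bound follows from Theorems 4.1 and 4.2. For the lower bound, we work in $\mathbb R^{m+2}\subset\mathbb R^D$.

**The base law.** Let $\Theta=\mathbb S^m$ and $\omega(\theta)=\theta$. From now on, subscripts on $\theta$ denote coordinates. Let $\nu$ have density proportional to $e^{-(\Lambda-1)|\theta_1|}$. We claim that, for $0<w<1$,
$$p_w:=\nu(|\theta_1|>w)\le\min\big\{e^{-(\Lambda-1)w},\ (1-w^2)^{(m-1)/2}\big\},\qquad q\le\mathcal N(d)^{-1/4}.\tag{11}$$

The density of $|\theta_1|$ at $x$ is proportional to $(1-x^2)^{(m-2)/2}e^{-(\Lambda-1)x}$. Its first factor is nonincreasing, so shifting by $w$ gives the first tail bound.

The variable $|\theta_1|$ is stochastically smaller than under the uniform law. The direction of the other coordinates is uniform and independent of it. Hence $\theta_1^2+\theta_2^2$ is stochastically dominated by its law under the uniform measure, which is $\mathrm{Beta}(1,(m-1)/2)$. This gives the second tail bound.

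To bound $q$, rotate about the first axis so that $\theta'\in\operatorname{span}(e_1,e_2)$. Then $\langle\theta,\theta'\rangle^2\le\theta_1^2+\theta_2^2$, and the Beta moment formula gives
$$q\le\prod_{i=1}^d\Big(1+\frac{m-1}{2i}\Big)^{-1}\le\prod_{i=1}^d\Big(1+\frac mi\Big)^{-1/4}.$$
This proves (11).

**The instances.** Let $j$ be the largest even integer not exceeding $\kappa$. Suppose that $d$ and $w$ satisfy
$$\log(\kappa m)\le d\le\frac{\kappa\log(1/w)}{C_2},\tag{12}$$
where $C_2$ is a large absolute constant. Since $jm\le e^d$ and $j-1\ge\kappa/2$, this implies
$$jA^2w^{j-1}\le10^{-5}.\tag{13}$$
For $b\in\{0,1\}$, define
$$G_b(\theta)=16b\varepsilon\,\theta_1^j+\frac{2\varepsilon}{A}H(\theta),\qquad s(\theta)=8A\theta_1^j,\qquad t(\theta)=8A\min\{|\theta_1|,w\}^j.$$
Sample the manifold $\mathcal M_{G_b}$ by drawing $\theta$ as in (10). After multiplication of the last coordinate by $A/(2\varepsilon)$, the observations are exactly those in (10). Moreover, $\nu(s\ne t)=p_w$, and (13) gives $t\le1/(10A)$.

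We check that the instances are admissible on $\Omega$. For small $\varepsilon_0$, we have $|G_b|\le18\varepsilon\,2^\kappa\le10^{-2}$ on the complex ball of radius $2$. Thus $\mathcal M_{G_b}\in\mathcal A$ by Section 2.2. Up to an additive constant, its log-density is
$$-(\Lambda-1)|\theta_1|-b\,(tH+t^2/2)-\tfrac12\log\big(1+\|\nabla_{\mathbb S^m}G_b\|^2\big).$$

On the sphere, Cauchy's estimates give $\|\nabla H\|\le A$, $\|\nabla G_b\|\le0.01$ and $\|\nabla^2G_b\|\le0.02$. Also $\operatorname{Lip}(t)\le8Ajw^{j-1}$. Together with (13), these bounds show that each of the last two terms has supremum and Lipschitz constant at most $10^{-3}$. Projection onto $\mathbb S^m$ does not increase lengths, so Assumption 2.2 holds. For $\Lambda=1$, we also have $\max\rho/\min\rho\le e^{0.004}<1.01$.

**Solutions identify $b$.** Let $f=\theta_1$. Lifting the spherical gradient of $f$ to the graph shows that $\|g\|\ge\frac12\sqrt{1-\theta_1^2}$. The projection of an $\varepsilon$-solution therefore has $\theta_1^2\ge1-4\varepsilon^2$, and hence $\theta_1^j\ge1/2$. The same conclusion holds for an $\varepsilon$-feasible, $\varepsilon$-optimal point, whose projection has $\theta_1\le-1+2\varepsilon$.

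On $\Omega$, the response coordinate of such an output is at most $3\varepsilon$ if $b=0$, and at least $5\varepsilon$ if $b=1$. A procedure with success probability $2/3$ thus identifies $b$ with probability at least $0.66$ in each experiment. This requires total variation distance at least $0.32$. By Lemma C.2 and (11), every pair $(d,w)$ satisfying (12) gives
$$n^*\ge c\min\{p_w^{-1},\ \mathcal N(d)^{1/8}\}.\tag{14}$$

**Choice of parameters.** Write $m_\kappa=\min\{m,\kappa\}$. The bounds $\mathcal N(K)\le(e(1+m/K))^K$ and $\mathcal N(K)\le(e(1+K/m))^m$, used for $\kappa\le m$ and $\kappa>m$ respectively, give
$$\log\mathcal N(K)\le Cm_\kappa\sqrt S+m\max\{0,\log(\kappa/m)\}.\tag{15}$$

*Case 1: $\kappa\le(4C_2)^4m$ or $\log(\kappa/m)\le\sqrt S$.* Here (15) gives $\log\mathcal N(K)\le Cm_\kappa\sqrt S$. Take
$$w=(eS)^{-1/4},\qquad d=\Big\lfloor\frac{\kappa\log(eS)}{4C_2}\Big\rfloor.$$
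Since $m\le\kappa S$, we have $\log(\kappa m)\le2\log\kappa+\log S$. Thus (12) holds for small $\varepsilon_0$. Also $d\ge cK$, so $\mathcal N(d)\ge\mathcal N(K)^c$ by (5). Finally, (11) gives
$$\log(1/p_w)\ge\max\{(\Lambda-1)w,\ (m-1)w^2/2\}\ge(m+\Lambda)w^2/9\ge c\,m_\kappa\sqrt S.$$

*Case 2: neither condition holds.* Now (15) gives $\log\mathcal N(K)\le Cm\log(\kappa/m)$. Take
$$d=\lceil\sqrt{\kappa m}\,\rceil,\qquad w=e^{-C_2d/\kappa}.$$
These satisfy (12), and $1-w^2\le4C_2\sqrt{m/\kappa}\le(m/\kappa)^{1/4}$. Therefore
$$p_w^{-1}\ge(\kappa/m)^{(m-1)/8},\qquad\mathcal N(d)\ge(d/m)^m\ge(\kappa/m)^{m/2}.$$

In both cases, (14) gives $n^*\ge c\,\mathcal N(K)^c$. Since $\mathcal N(K)\ge\kappa$, reducing $\varepsilon_0$ and the exponent absorbs the prefactor. ∎

### C.3 Proof of Theorem 4.4

**Part 1.** Theorem 4.3 gives $\log n^*\le e^{CR}\kappa\log^2m$. This proves the upper bound.

For the lower bound, we use Lemma C.2 on a longer base manifold. Take $d=m$. Choose an even integer $j$ with $16\le j\le Cm$ such that (13) holds for $w=\tanh1$. Put $L=\log j$ and
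$$\Theta=\{(\omega,x)\in\mathbb S^{m-1}\times\mathbb R^2:\|x\|=L\},\qquad d\nu\propto e^{-(m-1)|x_1|}\,d\!\operatorname{Vol}_\Theta.$$
Define
$$G_b=16b\varepsilon\tanh^jx_1+\frac{2\varepsilon}AH(\omega),\qquad s=8A\tanh^jx_1,\qquad t=8A\tanh^j(\min\{|x_1|,1\}).$$

We have $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$. Hence, on $\Omega$, $|G_b|\le18\varepsilon$ within complex distance $1/2$ of $\Theta$. Its first two derivatives on $\Theta$ are therefore $O(\varepsilon)$. Lemma A.2 applies to the graph of $G_b$, with the equations
$$\sum_i\omega_i^2-1,\qquad\frac{x_1^2+x_2^2-L^2}{2L},\qquad y-G_b.$$
The graph has intrinsic diameter at most $4(1+L)\le C\log m$. The density calculation in Section C.2, again using (13), verifies Assumption 2.2 with $\Lambda=m$.

For $f=x_1$, we have $\|g\|\ge|x_2|/(2L)$. The projection of an $\varepsilon$-solution therefore has $|x_1|\ge3L/4$, so
$$\tanh^jx_1\ge(1-2j^{-3/2})^j\ge1/2.$$
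As before, the response coordinate of a solution identifies $b$.

Comparison with the arcs $|x_1|\le1/2$ gives $\nu(s\ne t)\le\pi Le^{-(m-1)/2}$. Applying (11) to the uniform law on $\mathbb S^{m-1}$ gives $q\le2^{-(m-1)/4}$. Lemma C.2 now yields $n^*\ge e^{cm}$.

**Part 2.** Fix a smooth function $\chi$ that vanishes on $[-1/2,1/2]$ and equals $1$ outside $[-3/4,3/4]$. Consider the graphs of $0$ and $4\varepsilon\chi(\theta_1)$ over $\mathbb S^m$, with $\theta$ uniform. Their derivative bounds do not depend on $m$, and both satisfy Assumption 2.2.

For $f=\theta_1$, an $\varepsilon$-solution has response coordinate at most $\varepsilon$ in the first case and at least $3\varepsilon$ in the second. By (11), the two samples can be coupled to coincide except with probability $n(3/4)^{(m-1)/2}$. Distinguishing them therefore requires $e^{cm}$ observations. ∎

## Appendix D. Proof of Theorem 4.5

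Let $\phi(x)=\mathsf k(\cdot,x)$. Let $F(x)$ be the component of $\phi(x)$ orthogonal to all the vectors $\phi(Y^{(i)})$. Then
$$\Phi=f+\frac{\|F\|^2}{2\tau},\qquad\|F(x)\|=\sup\{h(x):\|h\|_{\mathcal H}\le1,\ h(Y^{(i)})=0\text{ for all }i\}.\tag{16}$$
Differentiating the kernel gives $\|F\|\le1$, $\|DF\|\le1$ and $\|D^2F\|\le2$. The same bounds hold for every $h$ in the unit ball of $\mathcal H$. Each such $h$ extends to an entire function with $|h(x+iy)|\le e^{\|y\|^2}$. Hence $|h|/2$ is a gauge, with $F_p=\frac12h\circ\psi_p$.

**The penalty is small on all of $\mathcal M$.** The empirical and population means of $\phi(Y)\otimes\phi(Y)$ have expected squared Hilbert–Schmidt distance at most $1/n$. With probability at least $0.99$, every $h$ in (16) therefore satisfies $\int h^2\,d\mu\le10/\sqrt n$.

Apply Markov's inequality and Proposition A.5(2), with $s=\ell/(m+\Lambda)$ and $\delta=Cn^{-1/4}$. Taking the supremum over $h$ gives, for the stated $n$,
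$$\max_{\mathcal M}\|F\|\le C_R\,n^{-1/(C_R\log(m+\Lambda))}\le\tau^2.\tag{17}$$

**The penalty controls infeasibility.** Let $\Delta=\operatorname{dist}(x,\mathcal M)\le1/(2B)$. Use the hypothesis at $P(x)$ in the direction $x-P(x)$. Taylor's theorem gives $h(x)\ge\Delta-B\Delta^2\ge\Delta/2$. By (16),
$$\operatorname{dist}(x,\mathcal M)\le2B\|F(x)\|.\tag{18}$$

**The iterates stay near $\mathcal M$.** The gradient of $\Phi$ is $(4/\tau)$-Lipschitz, so each executed step lowers $\Phi$ by at least $\tau\varepsilon^2/32$.

Suppose that $\operatorname{dist}(x_k,\mathcal M)\le1/(2B)$. Then $f(x_k)\ge f(x_0)-R-1$. Since $\Phi(x_k)\le\Phi(x_0)=f(x_0)$, a small constant in the definition of $\tau$ gives
$$\|F(x_k)\|\le\sqrt{2\tau(R+1)}\le\frac1{20B^2}.\tag{19}$$
By (18), $x_k$ is within $1/(10B)$ of $\mathcal M$. The next step has length at most $(\tau+\|F(x_k)\|)/4$, so $x_{k+1}$ is within $1/(2B)$ of $\mathcal M$. By induction, these bounds hold for all iterates. The algorithm therefore stops within $32(R+1)/(\tau\varepsilon^2)$ steps.

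**The last iterate is a solution.** Call it $x$, and put $p=P(x)$, $\Delta=\|x-p\|$ and $a=\|F(x)\|$. By Taylor's theorem and (17)–(19),
$$\|DF(x)(x-p)-F(x)\|\le\tau^2+\Delta^2\le\tau^2+a/5.$$
The stopping rule gives $\|DF(x)^*F(x)\|\le2\tau$. If $a\ge4\tau^2$, it follows that
$$a^2/2\le\langle F(x),DF(x)(x-p)\rangle\le2\tau\Delta\le4B\tau a.$$
Thus $a\le8B\tau$ in every case, and $\Delta\le16B^2\tau$.

Let $v$ be a unit vector. Applying (17) at $p$ and at $\psi_p(\tau v)$ gives $\|DF(p)E_pv\|\le C\tau$. Hence $\|DF(x)E_pv\|\le CB^2\tau$. Pairing $\nabla\Phi(x)$ with $E_pv$ and taking the supremum over $v$ yields
$$\|g(p)\|\le\frac\varepsilon2+\frac a\tau\,CB^2\tau+\Delta\le\frac\varepsilon2+CB^3\tau\le\varepsilon.$$
Also $\Delta\le\varepsilon$, so $x$ is an $\varepsilon$-solution. ∎
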